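# Envelope dimension and the cost of adaptation in regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Seeded dimension reduction was proposed in the expectation that a regression on $p$ predictors is manageable whenever the sample size $n$ is large relative to the dimension $u$ of its $\Sigma$-envelope. This is false for the prediction risk itself. We show that, up to logarithmic factors, it is true for the part of the risk that is due to not knowing the regression. We assume normal predictors and allow a broad class of unknown links, including every link for a categorical response. A single rule then has, asymptotically, no greater Kullback–Leibler risk than the best rotation-invariant rule chosen with knowledge of the truth and given any fixed fraction fewer observations. It suffices that $u/n$ be small relative to a power of $1/\log(npL)$, where the predictor eigenvalues lie in $[e^{-L},e^L]$. No rule has this property when $u$ is proportional to $n$. If the log eigenvalues form $q$ clusters of width $n^{-1/2}$, the worst-case excess risk is of order $q/n$, apart from a logarithm and the cost of learning the link. The rules are mixtures and are not computationally efficient.

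*Some key words*: Adaptation; Central subspace; Minimax regret; Rotation invariance; $\Sigma$-envelope.

## 1. INTRODUCTION

Sufficient dimension reduction studies the regression of $Y$ on $X\in\mathbb R^p$ through the central subspace $S_{Y|X}$, the smallest subspace on to which $X$ can be projected without losing information about $Y$. Cook et al. (2007) estimated it by applying powers of the sample covariance matrix to a seed. In the population, their iteration stops at the $\Sigma$-envelope $\mathcal M_{Y|X}$, the smallest reducing subspace of $\Sigma=\operatorname{var}(X)$ containing $S_{Y|X}$. This notion became the basis of envelope methodology (Cook et al., 2010, 2013).

Their discussion advanced two ideas without proof. The first is that success depends on $n$ being large relative to $u=\dim(\mathcal M_{Y|X})$, rather than to $p$. The second is that nearby eigenvalues may be treated as equal, and that regressions with few groups of eigenvalues are especially favourable.

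Neither idea can hold as a statement about consistency. If $\Sigma=I_p$, there is one eigenspace and the envelope is the central subspace itself. Yet partial least squares and sliced inverse regression are inconsistent unless $p/n\to0$ (Chun & Keleş, 2010; Lin et al., 2018), and dense linear signals defeat every estimator (Dicker, 2012). Consistency for large $p$ needs further structure, such as sparsity or abundance (Cook & Forzani, 2019).

We ask instead whether one can do as well as the regression permits. The seeded iteration, ridge regression, principal component regression and envelope estimators all give predictions that are unchanged by rotating the predictors. The natural benchmark is therefore the best of all rotation-invariant rules, linear or not, chosen by an oracle that knows the true distribution. We call the excess risk over this benchmark the regret.

For normal predictors and logarithmic loss, and allowing the oracle slightly fewer observations, both ideas hold as statements about regret. Theorem 1 bounds the regret by the number of eigenvalue clusters at resolution $n^{-1/2}$. Theorem 2, our main result, bounds it in terms of $u/n$, with no structure imposed on the spectrum outside the envelope. Both bounds contain logarithmic factors and a term for the link. Theorem 3 shows that a regret of order $u/n$ is unavoidable.

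Best equivariant prediction in the partial least squares model was considered by Helland et al. (2012). Dicker (2012) used orthogonal equivariance for dense linear models, and Yekutieli et al. (2026) studied the corresponding oracle for covariance estimation. The closest recent results are those of Lecoiu et al. (2026) and Lu et al. (2026). The latter attain the risk of the best analytic spectral filter by a practical Krylov method. Both papers treat the linear model with $p$ proportional to $n$, and make comparisons among spectral filters. We know of no earlier regret bound against all invariant rules that covers nonlinear links and arbitrary $(n,p)$, or that is governed by the envelope dimension. Comparison with an invariant oracle goes back to compound decision theory (Robbins, 1951); see also Orlitsky & Suresh (2015).

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\mathrm{KL}$ is the Kullback–Leibler divergence. The constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line and depend only on $d=\dim(S_{Y|X})$, which is given.

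## 2. THE BENCHMARK AND THE ESTIMATION RATIONALE

### 2.1. Regressions and links

Let $X\sim N_p(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[e^{-L},e^{L}]$ for an unknown integer $L\ge1$. Put
$$T=\log(2npL).$$
Let $\beta\in\mathbb R^{p\times d}$ be a basis of $S_{Y|X}$ with $\beta^T\Sigma\beta=I_d$, where $d\ge1$, and let $W=\beta^TX$. Given $X$, the response has density $f(y\mid W)$ with respect to a known probability measure. We call $f$ the link, and assume that
$$V=1+[E\{\log^2 f(Y\mid W)\}]^{1/2}<\infty .$$

Fix a list of links $f_1,f_2,\ldots$ with positive weights $w_j$ summing to at most one. The cost of learning $f$ is measured by
$$\ell_n=\inf_j\Big(\log(1/w_j)+n\sup E[\mathrm{KL}\{f(\cdot\mid W),f_j(\cdot\mid W')\}]\Big).$$
The supremum is over centred, jointly normal $(W,W')$ with $W\sim N_d(0,I_d)$ and $E\|W-W'\|^2\le n^{-2}$.

If $Y$ has finitely many categories, as it does after slicing, then $V$ is bounded. A list that is dense among links with Lipschitz log probabilities then gives $\ell_n=o(n)$ for every $f$. For the linear links $N(\alpha W,1)$ with $|\alpha|\le1$, a suitably weighted list of rational slopes gives $\ell_n=O(\log n)$, and $V$ is again bounded.

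### 2.2. The invariant oracle

A rule uses $n$ independent observations $(X_i,Y_i)$ and a new predictor $X_0$ to give a density $\hat f$ for $Y_0$. Its risk is
$$R_n(\hat f)=E\log\{f(Y_0\mid\beta^TX_0)/\hat f(Y_0)\}.$$
The rule is invariant if it is unchanged when $X_0,\ldots,X_n$ are multiplied by the same orthogonal matrix. Equivalently, it depends on the predictors only through their Gram matrix. Let $R_n^*$ be the infimum of the risk over invariant rules, taken separately for each $(\Sigma,\beta,f)$. The oracle may thus use the link, all the eigenvalues, and the way the signal is divided among the eigenspaces.

Averaging any rule over rotations gives an invariant rule. By convexity, its risk is at most the maximum risk of the original rule over rotated versions of the regression. Hence, on every rotation-invariant class of regressions, $\sup R_n^*$ is at most the minimax risk over all rules. A uniform regret bound is therefore a statement of near-minimaxity on all such classes at once.

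### 2.3. Reduction to a conditional density

For $n$ observations write $K=(X_i^TX_j)$ and $y=(Y_1,\ldots,Y_n)$. Let $\pi(y\mid K)$ be the true conditional density. The redundancy of another conditional density $\hat\pi$ is
$$\rho_n(\hat\pi)=E\log\{\pi(y\mid K)/\hat\pi(y\mid K)\}.$$
Given $\hat\pi$ for $n+1$ observations, order the predictors as $X_1,\ldots,X_i,X_0,X_{i+1},\ldots,X_n$. Let $\hat f_i$ be the density that $\hat\pi$ assigns to $Y_0$ given their Gram matrix and $Y_1,\ldots,Y_i$. For $1\le k\le n$, let $\hat f$ be the average of $\hat f_{n-k},\ldots,\hat f_n$. The following is a version of a standard argument (Yang & Barron, 1999).

**LEMMA 1.** *The rule $\hat f$ satisfies $R_n(\hat f)\le R_{n-k}^*+\rho_{n+1}(\hat\pi)/k$.*

Proofs are collected in the Appendix.

## 3. FEW CLUSTERS OF EIGENVALUES

Let $q$ be the least number of intervals of length $n^{-1/2}$ that cover the log eigenvalues of $\Sigma$. Then $q$ is at most the number of eigenspaces. It is also at most $1+n^{1/2}\log\kappa$, where $\kappa$ is the condition number of $\Sigma$.

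Szwagier & Pennec (2023) used information criteria to argue for merging close eigenvalues. The next result shows that merging a cluster changes the law of $(K,y)$ very little, however many eigenvalues the cluster contains.

**PROPOSITION 1.** *There is a countable family of laws $Q_\iota$ for $(K,y)$, with weights $v_\iota$ summing to at most one and depending only on $n,p,d$ and the list of links, that has the following property. If $P$ is the law of $(K,y)$ in a regression as in §2.1 with at most $p$ predictors, then for some $\iota$*
$$\log(1/v_\iota)+\mathrm{KL}(P,Q_\iota)\le CqT+2\ell_n .$$
*This $Q_\iota$ arises from a regression with the same number of predictors and at most $Cq$ eigenspaces.*

**THEOREM 1.** *For $1\le k\le n$ there is a rule, depending only on $n,k,p,d$ and the list of links, such that in every regression as in §2.1*
$$R_n(\hat f)\le R_{n-k}^*+C(qT+\ell_{n+1})/k .$$

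The same construction gives an estimated reduction. Fix a loss with values in $[0,1]$, continuous in the prediction, and a countable class of continuous prediction functions on $\mathbb R^d$. A reduction method returns $B\in\mathbb R^{p\times d}$ and a function $g$ in this class, and predicts $Y_0$ by $g(B^TX_0)$. It is equivariant if rotating the data rotates $B$ and leaves $g$ unchanged.

**COROLLARY 1.** *There is a randomized reduction method whose expected loss with $n$ observations, in every regression as in §2.1, exceeds that of any equivariant method with $n-k$ observations by at most $C\{(qT+\ell_{n+1})/k\}^{1/2}$.*

## 4. SMALL ENVELOPES

Theorem 1 pays for all the eigenvalues, including those whose eigenspaces are orthogonal to $S_{Y|X}$. It says nothing when $q$ is of order $n$, even if $u=1$. Those eigenvalues cannot simply be ignored, because they determine how the envelope is mixed into the sample eigenvectors. Nevertheless, knowing them is of little value.

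**THEOREM 2.** *For $1\le k\le n$ there is a rule, depending only on $n,k,p,d$ and the list of links, such that in every regression as in §2.1, with $u=\dim(\mathcal M_{Y|X})$,*
$$R_n(\hat f)\le R_{n-k}^*+CV\,\frac nk\left\{T^{1/2}\Big(\frac un\Big)^{1/200}+\Big(\frac{\ell_{n+1}}n\Big)^{1/3}\right\}.$$

The rule does not use $u$, $L$ or the link. Averaging the two underlying conditional densities gives one rule that satisfies both Theorem 1 and Theorem 2.

For example, fix any link for a categorical response, take $k=\lceil\gamma n\rceil$ with $0<\gamma<1$, and let $p$ and $L$ grow at most polynomially in $n$. The condition number may then be exponentially large. The bound on the regret tends to zero, uniformly in $\Sigma$ and $\beta$, whenever $u=o(n/\log^{100}n)$.

The proof starts from the Gram matrix $H$ of the leading coordinates outside the envelope. The log density of its eigenvalues depends on the unknown spectrum only through a convex function $\Phi$. We show that $K$, together with a short message, nearly determines both these eigenvalues and the gradient of $\Phi$ at them. Convexity then allows $\Phi$ to be replaced by a known linear function, and mixing over the possible messages removes the unknown spectrum.

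The estimate of the gradient is related to the eigenvalue identities of Stein (1986). The use of a small family of gradients recalls Chatterjee & Dembo (2016). The comparison of the spectra of $H$ and $K$ uses the resolvent calculation of Silverstein & Bai (1995), with a continuity argument of the kind used by Erdős et al. (2009).

## 5. NECESSITY OF A SMALL ENVELOPE

**THEOREM 3.** *There are absolute constants $c,A>0$ and an integer $G$ with the following property. Let $1\le u\le cn$, $p=Gu$ and $\Sigma=\operatorname{diag}\{\exp(-jAn^{-1/2}):j=1,\ldots,p\}$. For every rule $\hat f$ there is a regression $Y=\theta^T\Sigma^{-1/2}X+e$, with $e\sim N(0,1)$ independent of $X$, $\|\theta\|\le1$ and envelope dimension $u$, in which*
$$R_n(\hat f)\ge R^*_{\lceil n/2\rceil}+cu/n .$$

Thus the requirement on $u$ in Theorem 2 cannot be weakened by more than logarithmic factors, even against an oracle that sees only half the sample.

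In this example $q\le Gu$ and $\log\kappa\le Cun^{-1/2}$. For $k=\lfloor n/2\rfloor$, Theorem 1 therefore has the correct worst-case order, up to a factor $\log n$, whether it is written as $q/n$ or as $n^{-1/2}\log\kappa$. In particular, the resolution $n^{-1/2}$ is the right one for clustering eigenvalues.

## 6. DISCUSSION

The risk of a rotation-invariant method has two parts. One is the oracle risk, which depends on $p$ and the spectrum and may be large. The other is the regret. For normal predictors and links with $\ell_n=o(n)$, the regret can be made negligible when $n$ exceeds the envelope dimension by logarithmic factors, and it cannot in general when the two are comparable. This gives a precise sense in which the expectation of Cook et al. (2007) was right.

Our theorems describe what is attainable, and do not assert that the seeded estimator attains it. Theorem 2 produces a predictive density, whereas Corollary 1 also produces a subspace. Normality is used essentially in both.

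We have not optimized the exponent $1/200$. It remains open whether the worst-case regret is of order $u/n$ up to logarithms, and whether an efficient algorithm can achieve vanishing regret for general links.

## APPENDIX

### Proofs

We use standard bounds for the extreme singular values of normal matrices and for normal quadratic forms (Vershynin, 2018; Halko et al., 2011). We also use concentration on $SO(m)$ for $m\ge3$ (Meckes, 2019, Ch. 5): if $F$ is $a$-Lipschitz in the Frobenius norm, then under Haar measure both $\operatorname{var}(F)$ and $\log E\exp(F-EF)$ are at most $Ca^2/m$.

*Proof of Lemma 1.* Let $r_i$ be the risk of $\hat f_i$ when $\hat\pi$ is replaced by $\pi$. By the chain rule, the differences $R_n(\hat f_i)-r_i$, for $i=0,\ldots,n$, are nonnegative and sum to $\rho_{n+1}(\hat\pi)$. If $i\ge n-k$, an invariant rule based on $n-k$ observations is a function of the Gram matrix and $Y_1,\ldots,Y_i$. Hence $r_i\le R^*_{n-k}$. Average over these $i$ and use convexity. □

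The next lemma is a second-moment bound of the type used in tests of sphericity (Cai & Ma, 2013). It holds uniformly in the dimension.

**LEMMA 2.** *Let $D$ be a symmetric $m\times m$ matrix with $\operatorname{tr}D=0$ and $\delta=\|D\|\le cn^{-1/2}$, where $c$ is small. If $O$ is uniform on $SO(m)$, then $E\det(I-DODO^T)^{-n/2}\le C$.*

*Proof.* The claim is immediate for $m\le2$. For $m\ge3$, let $A$ and $B_0$ be symmetric matrices of trace zero and norm at most one, and put $B=OB_0O^T$. Let $t_l$ be the supremum of $E|\operatorname{tr}w|$ over such matrices and over words $w$ of length $l$ in which $A$ and $B$ alternate. Then $t_1=0$. We show that $t_l\le C3^l$. By exchanging the roles of the two matrices, we may assume that $w$ begins with $A$.

Let $E_{ab}=e_ae_b^T-e_be_a^T$, and let $\partial_{ab}B=E_{ab}B-BE_{ab}$ be the corresponding derivative on $SO(m)$. For every matrix $P$,
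$$\sum_{a<b}E_{ab}PE_{ab}=P^T-(\operatorname{tr}P)I,\tag{A1}$$
so $\sum_{a<b}\partial_{ab}^2B=-2mB$. Integrating by parts at the first occurrence of $B$ gives
$$2m\,E\operatorname{tr}w=\sum\sum_{a<b}E\operatorname{tr}\{(\partial_{ab}B)P(\partial_{ab}B)P'\}.$$
The outer sum is over the later occurrences of $B$. Here $P$ is the subword between the two occurrences and $P'$ is the cyclic remainder.

By (A1), each inner sum consists of four single traces, each bounded by $m$, and four products of two traces. In these products one factor is bounded by $m$. The other is the trace of $P$, $BP$, $PB$ or $BPB$ respectively, each a shorter alternating word. Thus $|E\operatorname{tr}w|\le\sum_{j<l}t_j+l$. Since $\operatorname{tr}w$ is $2lm^{1/2}$-Lipschitz, its variance is at most $Cl^2$. Hence $t_l\le\sum_{j<l}t_j+Cl$, and induction gives $t_l\le C3^l$.

Now let
$$F=-\frac n2\log\det(I-DODO^T)=\frac n2\sum_{l\ge1}l^{-1}\operatorname{tr}\{(DODO^T)^l\}.$$
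We have shown that $EF\le Cn\delta^2$. Also $F$ is $Cnm^{1/2}\delta^2$-Lipschitz. Therefore $\log Ee^F\le Cn\delta^2+Cn^2\delta^4\le C$. □

*Proof of Proposition 1.* Divide the log eigenvalues into at most $Cq$ groups of width $cn^{-1/2}$. Let $\mathcal E_b$ be the sum of the eigenspaces in group $b$, with dimension $m_b$. Choose $\mathcal T_b\subseteq\mathcal E_b$, of dimension $\min(d,m_b)$, containing the projection of $S_{Y|X}$ on to $\mathcal E_b$.

Write the compression of $\Sigma$ to $\mathcal E_b\ominus\mathcal T_b$ as $\bar\tau_b(I+D_b)$, with $\operatorname{tr}D_b=0$. If this subspace is trivial, let $\bar\tau_b$ be any eigenvalue in the group. For small $c$, Lemma 2 applies to $D_b$. Round $\log\bar\tau_b$ to a multiple $\log\tau_b$ of $(np)^{-1}$, and put
$$\Sigma_1=\oplus_b\,\tau_b\{I_{\mathcal T_b}\oplus(I+D_b)\},\qquad \Sigma_0=\oplus_b\,\tau_bI_{\mathcal E_b}.$$
Before rounding, $\Sigma_1$ and $\Sigma$ differ on $\mathcal E_b$ by a matrix of rank at most $2d$ and norm at most $C\bar\tau_bn^{-1/2}$. Consequently
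$$n\,\mathrm{KL}\{N(0,\Sigma),N(0,\Sigma_1)\}\le Cn\sum_b\{n^{-1}+m_b(np)^{-2}\}\le Cq.$$

In an orthonormal basis of $\mathcal T_b$, the coordinates of $\tau_b^{1/2}\beta$ are bounded. Round them to multiples of $c/(np)$. This gives $\beta_1$ with $E\|(\beta_1-\beta)^TX\|^2\le n^{-2}$. Choose $j$ within one of the infimum defining $\ell_n$. Let $Q'$ and $Q$ be the laws of $(K,y)$ under $(\Sigma_1,\beta_1,f_j)$ and $(\Sigma_0,\beta_1,f_j)$. Then
$$\log(1/w_j)+\mathrm{KL}(P,Q')\le Cq+\ell_n.$$

The law $Q'$ is unchanged if each $D_b$ is replaced by an independent uniform rotation of itself, since these rotations fix $\beta_1$. The centred normal densities with covariance matrices $I+D$ and $I+D'$ have likelihood ratios, relative to $N(0,I)$, whose product has mean $\det(I-DD')^{-1/2}$. Data processing and Lemma 2 therefore give $\log\{1+\chi^2(Q',Q)\}\le Cq$. By the variational formula for relative entropy,
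$$\mathrm{KL}(P,Q)\le2\,\mathrm{KL}(P,Q')+\log\{1+\chi^2(Q',Q)\}.$$
Finally, $Q$ is specified by $j$ and at most $Cq$ integers of magnitude at most $(2npL)^C$. A prefix code for finite lists of integers gives it weight at least $w_je^{-CqT}$. □

*Proof of Theorem 1.* Normalize the mixture $\sum v_\iota Q_\iota$ and let $\hat\pi$ be its conditional density. Conditional divergence is at most joint divergence, so $\rho_n(\hat\pi)\le CqT+2\ell_n$. Apply this with $n+1$ observations and use Lemma 1. □

*Proof of Corollary 1.* Mix the listed regressions that have $p$ predictors, and average the law of $n+1$ observations over a common uniform rotation. Call the result $\bar Q$, and let $\bar P$ be the rotation average of the true law. Under both, the predictors given $(K,y)$ are uniform on an orbit. Hence $\mathrm{KL}(\bar P,\bar Q)\le C(qT+\ell_{n+1})$.

Draw $i$ uniformly from $n-k,\ldots,n$. Choose $(B,g)$ to minimize, within $1/n$, the expected loss under the $\bar Q$-law of the next observation given the first $i$. By continuity a countable search suffices. Apply this procedure after a uniform random rotation, and rotate $B$ back.

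The risks of this method and of every equivariant competitor may be computed under $\bar P$. The excess is at most $1/n$ plus twice the expected total variation distance between the two predictive laws. The chain rule and Pinsker's inequality complete the proof. □

*Preparation for Theorem 2.* By Lemma 1 it is enough to construct $\hat\pi$ with
$$\rho_n(\hat\pi)\le CnV\{T^{1/2}(u/n)^{1/200}+(\ell_n/n)^{1/3}\}.\tag{A2}$$
We give weight $1/2$ to the constant density, so that $\hat\pi\ge1/2$ and $\rho_n\le nV+\log2$. Put $M=\lfloor(n/u)^{1/100}\rfloor$. We may then assume that $\ell_n\le n$ and $M\ge C_0T$, where $C_0$ is large.

Mixing over the integers $L$ and $M$ costs at most $CT$, so we treat them as known. We use only that $uM^{100}\le n$. Set
$$h=n^{-1/2},\qquad \xi=hM^{-3},\qquad \xi'=hM^{-9},\qquad \eta=hM^{-15},\qquad \varepsilon=M^{-6}.$$
A *cell* is an interval $[jh,(j+1)h)$ with $j$ an integer.

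In an eigenbasis adapted to the envelope, $K=\sum_j\lambda_jz_jz_j^T$ with independent columns $z_j\sim N_n(0,I)$. Call the $u$ columns belonging to the envelope *material*. The other columns are independent of these and of $y$.

We first discard negligible columns. Suppose that there are more than $n+1$ immaterial columns, and let $\lambda_*$ be the $(n+1)$th largest of their eigenvalues. The first $n+1$ of them contribute to $K$ a matrix whose density on the positive definite cone is
$$p_*(A)\propto\int\exp\{-\operatorname{tr}(AO^T\Lambda_*^{-1}O)/2\}\,dO.$$
Here $\Lambda_*$ holds their eigenvalues, and $O$ is a uniform $(n+1)\times n$ orthonormal frame. For $A'\ge0$ we have $p_*(A+A')\ge p_*(A)\exp\{-\operatorname{tr}A'/(2\lambda_*)\}$. Adding $A'$ thus changes this law by at most $\operatorname{tr}A'/(2\lambda_*)$ in total variation.

It follows that deleting the immaterial columns with $\lambda_j<\lambda_*/(n^2p)$ changes the law of $(K,y)$ by at most $1/n$ in total variation. We work with the reduced regression until the last step of the proof.

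Call the $m$ columns with the largest eigenvalues *leading*, where $m$ is the smaller of $n-\lceil n/M^3\rceil$ and the number of columns. Let $K_0$ be their contribution to $K$, and let $H$ be the contribution of the $r$ immaterial leading columns. Then $H$ is independent of $(K-H,y)$.

The pair $(K-H,y)$ comes from a regression whose log eigenvalues are covered by at most
$$2u+n/M^3+3+n^{1/2}\log(n^2p)\le Cn/M^3$$
intervals of length $h$. If $P_0$ denotes its law, Proposition 1 gives $\iota$ with
$$\log(1/v_\iota)+\mathrm{KL}(P_0,Q_\iota)\le D_0:=Cn/M^2+2\ell_n.\tag{A3}$$

Let $s_1>\cdots>s_r$ be the positive eigenvalues of $H$, and put $x_i=\log s_i$. The eigenvectors of $H$ are uniform and independent of $s$. By the Wishart eigenvalue formula (Muirhead, 1982, Theorem 3.2.18), $x$ has density proportional to
$$\exp\Big\{\frac n2\sum_ix_i+\Phi(s)\Big\}\prod_{i<j}\Big|\sinh\frac{x_i-x_j}2\Big|,\qquad \Phi(s)=\log\int e^{-\operatorname{tr}\{\Lambda_H^{-1}O\operatorname{diag}(s)O^T\}/2}\,dO.\tag{A4}$$
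Here $\Lambda_H$ holds the population eigenvalues of these columns, and $O$ is a uniform $r\times r$ orthogonal matrix.

The function $\Phi$ is convex and symmetric, so $a_i=-2\,\partial\Phi/\partial s_i$ is nondecreasing in $i$. Put $b_i=s_ia_i$ and
$$N(t)=\sum_j\min\{1,h^2/(t-x_j)^2\},\qquad B(t)=n+\sum_j\chi(t-x_j),$$
where $\chi(t)=\coth(t/2)$ for $|t|\ge2h$, and $\chi$ is linear on $[-2h,2h]$. Then $|\chi'(t)|\le C\min(h^{-2},t^{-2})$. The function $N$ varies by at most a constant factor over a distance $h$.

**LEMMA 3.** *With probability at least $1-C/n$, for all $i$,*
$$0\le b_i\le10n,\qquad |b_i-B(x_i)|\le Cn^{1/2}\{N(x_i)+\log n\}.$$

*Proof.* Let $Z_H$ be the matrix of the $r$ standardized columns, and let $o_i$ be the $i$th unit eigenvector of $H$. Differentiation in (A4) gives $b_i=E(\|Z_H^To_i\|^2\mid s)\le E(\|Z_H\|^2\mid s)$. Since $E(\|Z_H\|^2-9n)_+\le C$, the first assertion follows from Markov's inequality.

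For the second, put the $x_i$ in random order. Let $\Delta_i(t)$ be the change in their log density when $x_i$ is increased by $t$, so that $Ee^{\Delta_i(t)}\le1$. Suppose that $|t|\le h$ and $b_i\le10n$. By convexity, $\Phi$ changes by at least $-b_i(e^t-1)/2\ge-b_it/2-C$.

A factor in (A4) with $|x_i-x_j|>2h$ contributes at least $t\chi(x_i-x_j)/2-Ch^2/(x_i-x_j)^2$. Any other factor contributes at least $-C$ after averaging over $t\in[0,h]$ or over $t\in[-h,0]$, because the logarithmic singularity is integrable. For such a factor we also have $h|\chi(x_i-x_j)|\le C$.

The two averages of $\Delta_i$ are therefore at least $\pm h\{B(x_i)-b_i\}/4-CN(x_i)$. By Jensen's and Markov's inequalities, each exceeds $2\log n$ with probability at most $n^{-2}$. Take a union bound over $i$. □

Let $J$ be the union of the cells that meet $[-L-2\log n,L+2\log n]$. For an $n\times n$ matrix $A\ge0$ with eigenvalues $s_i(A)$, define the smoothed eigenvalue count
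$$\psi_A(t)=\sum_{i=1}^n\frac{\sin^2\eta}{|s_i(A)e^{-t}-e^{\mathrm i\eta}|^2}=\operatorname{Im}z\,\operatorname{Im}\operatorname{tr}(A-z)^{-1},\qquad z=e^{t+\mathrm i\eta}.$$
Changing $t$ and the log eigenvalues by $O(\varepsilon\eta)$ multiplies $\psi_A(t)$ by $1+O(\varepsilon)$.

**LEMMA 4.** *With probability at least $1-C/n$ there are a union $\mathcal B$ of at most $CuM^{83}$ cells and a function $\varphi$ on $\mathbb R$ such that the following hold.*

(i) *The function $\varphi(t)-t$ is bounded by $\log n$, is $Cn$-Lipschitz and has total variation at most $CuM^{18}h$.*

(ii) *If $t\notin\mathcal B$, then $|\varphi(t)-t|\le1$. If also $t$ is within distance one of $J$, then $\psi_H\{\varphi(t)\}=\{1+O(\varepsilon)\}\psi_{K_0}(t)$.*

*Proof.* Condition on $H$ and work in its eigenbasis, putting $s_i=0$ for $i>r$. Then $K_0=H+Z\Lambda Z^T$, where $Z$ has at most $u$ columns and independent standard normal rows $\zeta_i^T$. If $Z$ has no columns there is nothing to prove.

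Let $Z_0$ consist of the rows with $i>r$, of which there are at least $n/M^3$. With probability at least $1-1/n$,
$$\|(Z_0^TZ_0)^{-1}\|\le\vartheta:=4M^3/n,$$
and this remains true after deleting any one row.

For $\operatorname{Im}z>0$, put $R(z)=\{\Lambda^{-1}+Z^T(H-z)^{-1}Z\}^{-1}$. Factor $H=FF^T$ with $F$ of full column rank, and let $S$ be the Gram matrix of the columns of $(F,Z\Lambda^{1/2})$. Its eigenvalues $\sigma_l$ are the positive eigenvalues of $K_0$. Block inversion gives $R(z)=-z\Lambda^{1/2}\{(S-z)^{-1}\}_{22}\Lambda^{1/2}$. Hence, for real vectors $\gamma_l$,
$$R(z)=-z\sum_l\frac{\sigma_l}{\sigma_l-z}\gamma_l\gamma_l^T,\qquad\sum_l\gamma_l\gamma_l^T=(Z_0^TZ_0)^{-1}.\tag{A5}$$
The second identity follows on letting $z\to0$.

Put $c_l=\|\gamma_l\|^2$, so that $\sum c_l\le u\vartheta\le4M^{-97}$, and define
$$g(z)=\sum_l\frac{c_l\sigma_l}{\sigma_l-z},\qquad U(z)=\sum_l\frac{c_l\sigma_l^2}{|\sigma_l-z|^2},\qquad\omega(z)=z-\operatorname{tr}R(z)=z\{1+g(z)\}.$$
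Direct calculation and the Cauchy–Schwarz inequality give
$$\operatorname{Im}\omega=(1+U)\operatorname{Im}z,\qquad|g|^2\le u\vartheta U,\qquad\|R\|_F^2\le|z|^2\vartheta U.\tag{A6}$$

Let $\varphi(t)=t+\log\max\{|1+g(e^{t+\mathrm i\eta})|,1/2\}$. Write $\Gamma(t)=\sum_lc_l/\{(t-\log\sigma_l)^2+\eta^2\}$. On the ray $z=e^{t+\mathrm i\eta}$,
$$|g|\le Cu\vartheta/\eta,\qquad |dg/dt|\le C\Gamma(t),\qquad U\le Cu\vartheta+C\Gamma(t).$$
The first two bounds give (i). Let $\mathcal B$ be the union of the cells in which $U$ exceeds $M^{-50}$ somewhere. The suprema of $\Gamma$ over the cells sum to at most $Cu\vartheta/\eta^2$, so there are at most $CuM^{83}$ such cells. Outside $\mathcal B$, (A6) gives $|g|\le M^{-50}$ and hence $|\varphi(t)-t|\le1$.

Let $R_i$ be defined like $R$ with coordinate $i$ deleted. It is independent of $\zeta_i$ and has a representation (A5) with the same bound $\vartheta$. Write $G=(K_0-z)^{-1}$. The Schur complement and Sherman–Morrison formulae give
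$$G_{ii}^{-1}=s_i-z+\zeta_i^TR_i\zeta_i,\qquad R=R_i-G_{ii}R_i\zeta_i\zeta_i^TR_i.\tag{A7}$$
Consider $z=e^{t+\mathrm i\alpha}$ on a grid of mesh at most $n^{-10}$, with $t$ within distance two of $J$ and $\eta\le\alpha\le\pi/2$, including both endpoints. Since $M\ge C_0T$, a union bound shows that, with probability at least $1-1/n$,
$$|\zeta_i^TR_i\zeta_i-\operatorname{tr}R_i|\le M\|R_i\|_F,\qquad\|R_i\zeta_i\|^2\le M\|R_i\|_F^2\tag{A8}$$
for all $i$ and all grid points.

Fix a grid value $t\notin\mathcal B$. As $U$ decreases in $\alpha$, (A6) gives $\|R\|_F/\operatorname{Im}z\le M^{-7}$ along the whole arc. Put $\tau_i=\|R_i\|_F/\operatorname{Im}z$. From (A7), (A8) and $|G_{ii}|\le1/\operatorname{Im}z$,
$$\tau_i\le M^{-7}+M\tau_i^2 .$$
At each grid point, therefore, either $\tau_i\le2M^{-7}$ or $\tau_i\ge1/(2M)$. By (A5), $\tau_i\le u\vartheta$ at $\alpha=\pi/2$, and $\tau_i$ is $Cu\vartheta\eta^{-3}$-Lipschitz in $\alpha$. It changes by at most $Cn^{-8}$ between neighbouring grid points, so the first alternative holds down to $\alpha=\eta$.

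At $\alpha=\eta$, (A7) and (A8) now give $G_{ii}^{-1}=s_i-\omega+O(\varepsilon\operatorname{Im}z)$. By (A6), $\omega=e^{\varphi(t)+\mathrm i\eta}+O(\varepsilon\operatorname{Im}z)$ and $e^{\varphi(t)}=\{1+O(\varepsilon)\}e^t$. Consequently
$$\operatorname{Im}G_{ii}=\{1+O(\varepsilon)\}\operatorname{Im}\{s_i-e^{\varphi(t)+\mathrm i\eta}\}^{-1}.$$
Summing over $i$ proves (ii) at grid values of $t$. For other $t$, use a nearest grid value in the same cell, together with (i) and the stability of $\psi$. □

Let $[K]$ be the vector of log eigenvalues of $K$ rounded to multiples of $\varepsilon\eta$, with $\log0=-\infty$.

**LEMMA 5.** *There is a set of at most $e^{Cn/M}$ messages, depending only on $n,p,L,M$, with the following property. In each regression, a message can be attached to every outcome in an event of probability at least $1-C/n$ on which Lemma 3 holds. Two such outcomes with the same $[K]$ and the same message, even from different regressions, have the same $r$ and satisfy*
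$$|x_i-x_i'|\le2\xi,\qquad|b_i-b_i'|\le Cn^{1/2}M^2\qquad(i=1,\ldots,r).$$

*Proof.* Let $\lambda_m$ be the least leading population eigenvalue. With probability at least $1-C/n$, Lemmas 3 and 4 hold, the matrix of standardized leading columns has singular values in $[1,3n^{1/2}]$, and $\operatorname{tr}(K-K_0)\le n^2p\lambda_m$. We work on this event. All the $x_i$ then lie well inside $J$.

For a cell $I$, let $N_I$ be the value of $N$ at its left endpoint. Then $\sum_IN_I\le Cn$. *Mark* a cell of $J$ if it meets $\varphi(\mathcal B)$ or if $N_I>M^5$. By Lemma 4, at most $CuM^{83}+Cn/M^5\le Cn/M^5$ cells are marked. Call a point *clear* if it is at distance at least $\xi'$ from every $x_i$, and put $\nu(t)=\#\{i:x_i\ge t\}$.

The message records $m$, $r$ and the following items.

(a) The counts, on the logarithmic grid of mesh $\varepsilon\eta$, of the positive eigenvalues of $K_0$ below $n^4p\lambda_m$. These are all at least $\lambda_m$, so $Cn^{1/2}M^{22}$ numbers suffice.

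(b) The part of $\mathcal B$ within distance two of $J$, and a step function within $C\varepsilon\eta$ of $\varphi(t)-t$ on that range. By Lemma 4(i), $CuM^{39}$ steps suffice, with endpoints in $n^{-10}\mathbb Z$ and values in $\varepsilon\eta\mathbb Z$.

(c) The marked cells, and the values of $\nu$ at the multiples of $\xi$ in their closures.

(d) For each maximal run of unmarked cells in $J$, one clear multiple of $\xi'$ in the run and the value of $\nu$ there. Such a point exists because an unmarked cell contains $M^9$ multiples of $\xi'$ and has at most $CM^5$ of the $x_i$ within distance $h$.

(e) For each cell $I=[t,t+h)$ with $N_I\ge M^2$, the range of indices with $x_i\in I$, and their values $a_ie^t$ rounded to multiples of $n^{1/2}M^2$.

The values $a_ie^t$ in (e) are monotone in $i$ and differ from $b_i$ by at most $10n^{1/2}$. By Lemma 3 and the bound on $\chi'$, their range is at most $Cn^{1/2}N_I$. Their rounded values can therefore be recorded by $CN_I/M^2$ numbers.

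In all, the message consists of at most $Cn/M^2$ integers of magnitude at most $(2npL)^C$. Since $T\le M$, there are at most $e^{Cn/M}$ messages.

Now compare two outcomes with the same $[K]$ and message. By Weyl's inequality, each eigenvalue of $K_0$ not counted in (a) is within a factor $1+n^{-2}$ of the corresponding eigenvalue of $K$. Hence the log eigenvalues of $K_0$ and $K_0'$ agree within $O(\varepsilon\eta)$.

The function $\varphi$ is continuous and onto, so every point $v$ of an unmarked cell equals $\varphi(t)$ for some $t\notin\mathcal B$. By (b) and Lemma 4(ii), applied to both outcomes,
$$\psi_{H'}(v)=\{1+O(\varepsilon)\}\psi_H(v)\quad\text{on unmarked cells.}\tag{A9}$$

We next convert (A9) into equality of counts. Taylor expansion for $|t|\le1$, and a direct bound otherwise, give
$$\frac{\sin^2\eta}{|e^t-e^{\mathrm i\eta}|^2}=\frac{\eta^2}{t^2+\eta^2}+O\Big\{\eta^2+\frac{\eta^2}{(t^2+\eta^2)^{1/2}}\Big\}=\{1+O(\varepsilon)\}\frac{\eta^2}{t^2+\eta^2}+O(\eta^2/\varepsilon).$$
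Let $v_1<v_2\le v_1+h$ lie in one unmarked run and be clear for both outcomes. Integrating the Cauchy kernel yields
$$\frac1{\pi\eta}\int_{v_1}^{v_2}\psi_H(v)\,dv=\nu(v_1)-\nu(v_2)+O\Big(\varepsilon M^5+\frac{\eta}{\xi'}M^5+\frac{n\eta h}{\varepsilon}\Big).$$
The error is $O(1/M)$ and the count is $O(M^5)$. The same holds for $H'$. By (A9), the two integer counts differ by $O(1/M)$, and so they are equal.

Within an unmarked run, every interval of length $\xi$ contains a point that is clear for both outcomes, because $CM^5\xi'<\xi$. Starting from the point in (d), we find that $\nu=\nu'$ at all such points. Together with (c), this shows that $\nu-\nu'$ vanishes somewhere in every closed subinterval of $J$ of length $2\xi$. Hence $|x_i-x_i'|\le2\xi$.

For indices recorded in (e), the bound on $b_i-b_i'$ is immediate. For the others, $N(x_i)$ and $N'(x_i')$ are at most $CM^2$. The bound on $\chi'$ gives $|B(x_i)-B'(x_i')|\le C\xi h^{-2}M^2$, where $N'$ and $B'$ refer to the second outcome. Lemma 3 completes the proof. □

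*Proof of Theorem 2.* Call a pair consisting of $[K]$ and a message a *description*. There are countably many descriptions. For each description $o$ that occurs in some regression, fix one outcome having it, with values $\hat x_i$, $\hat b_i$ and $\hat a_i=\hat b_ie^{-\hat x_i}$. These choices do not depend on the true regression.

Let $\mathcal X_o=\{s:\max_i|\log s_i-\hat x_i|\le2\xi\}$. Define a probability law $P_o$ for $H$ by restricting (A4) to $\mathcal X_o$ and replacing $\Phi(s)$ by $-\hat a^Ts/2$, keeping the eigenvectors uniform. Let $\pi_{o\iota}(y\mid K)$ be the conditional density when $H\sim P_o$ and $(K-H,y)\sim Q_\iota$ independently. Use the constant density for descriptions that never occur.

Apart from the mixing already described, $\hat\pi$ is the mixture of the $\pi_{o\iota}$ with weights proportional to $v_\iota$ and uniform weights on the messages. The first component of $o$ is the observed $[K]$.

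Let $P_H$ be the true law of $H$. Let $\mathcal G_o$ be the set of $s\in\mathcal X_o$ at which $0\le b_i\le10n$ and $|b_i-\hat b_i|\le Cn^{1/2}M^2$ for all $i$. For $s\in\mathcal G_o$ and $\tilde s\in\mathcal X_o$, convexity gives
$$\begin{aligned}\{\Phi(\tilde s)+\hat a^T\tilde s/2\}-\{\Phi(s)+\hat a^Ts/2\}&\ge-\{a(s)-\hat a\}^T(\tilde s-s)/2\\&\ge-Cn\xi(n^{1/2}M^2+n\xi)\ge-Cn/M.\end{aligned}$$
If $k_o$ is the infimum of $dP_H/dP_o$ on $\mathcal X_o$, we therefore have
$$P_H|_{\mathcal G_o}\le e^{Cn/M}k_oP_o,\qquad k_oP_o\le P_H .$$

Let $\tilde P$ be the law under which $H\sim P_H$ and $(K-H,y)\sim Q_\iota$ independently. Apply the first inequality to the joint law of $(K,y)$, and the second to the marginal law of $K$. This gives
$$\tilde P(dK,dy,\ s\in\mathcal G_o)\le e^{Cn/M}\tilde P(dK)\,\pi_{o\iota}(y\mid K)\,dy,$$
where $dy$ denotes the reference measure.

Let $\mathcal G$ be the event that $s\in\mathcal G_o$ for some description $o$ whose first component is $[K]$. Summing over messages and using (A3), we obtain
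$$\tilde P(dK,dy,\ \mathcal G)\le e^{Cn/M+D_0}\tilde P(dK)\,\hat\pi(y\mid K)\,dy.\tag{A10}$$
By Lemma 5, $\mathcal G$ has probability at least $1-C/n$ in the reduced regression.

Put $\delta=(D_0/n)^{2/3}$. Under $P_0$, the positive part of $\log(dP_0/dQ_\iota)$ has mean at most $D_0+1$. Thus the law of the reduced regression is at most $e^{(D_0+1)/\delta}\tilde P$ outside an event of probability at most $\delta$. Let
$$\Psi=Cn/M+D_0+(D_0+1)/\delta,\qquad\mathcal A=\{\pi(y\mid K)>Me^{\Psi}\hat\pi(y\mid K)\},$$
where $\pi$ is the conditional density in the original regression. For every $K$, the $\hat\pi$-probability of $\mathcal A$ is at most $e^{-\Psi}/M$. By (A10), and the total variation bound for the deleted columns,
$$\operatorname{pr}(\mathcal A)\le1/M+\delta+C/n$$
in the original regression.

On $\mathcal A$ we use $\hat\pi\ge1/2$. The ratio $\pi(y\mid K)/\prod_if(Y_i\mid\beta^TX_i)$ has mean at most one, so the Cauchy–Schwarz inequality gives
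$$E\{1_{\mathcal A}\log(\pi/\hat\pi)\}\le2+nV\operatorname{pr}(\mathcal A)^{1/2}.$$
Therefore
$$\rho_n(\hat\pi)\le\Psi+\log M+2+CnV(M^{-1}+\delta)^{1/2}\le CnV\{M^{-1/2}+(\ell_n/n)^{1/3}\}.$$
This proves (A2). □

*Proof of Theorem 3.* We first show that the oracle can pair sample and population principal components. Let $Z$ be the standardized design with $\lceil n/2\rceil$ rows, columns $z_j$ and extreme singular values $\sigma_-$ and $\sigma_+$. For small $c$,
$$E\sigma_-^{-8}\le Cn^{-4},\qquad E(\sigma_+^2/\sigma_-^2-1)\le C(p/n)^{1/2}.$$
Let $S=\Sigma^{1/2}Z^TZ\Sigma^{1/2}$ have decreasing eigenvalues $s_i=e^{x_i}$ and unit eigenvectors $v_i$. Put $g=An^{-1/2}$ with $A\ge1$, $\lambda_j=e^{-jg}$ and $\mu_i=Ex_i$.

Deleting the first column gives, in distribution, $e^{-g}$ times the matrix obtained by deleting the last. Interlacing therefore gives $\mu_{i+1}\le\mu_i-g$.

With $v_a$ and $v_b$ held fixed, the gradient of $v_a^TSv_b$ in $Z$ has squared norm at most $4s_as_b/\sigma_-^2$. In particular $\|\nabla x_i\|\le2/\sigma_-$. The Gaussian inequality $E|F-EF|^8\le CE\|\nabla F\|^8$ (Pisier, 1986) then gives
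$$\operatorname{pr}(|x_i-\mu_i|\ge tg)\le C(At)^{-8}.\tag{A11}$$

Fix $i$. Take a smooth function $\phi$ with values in $[0,1]$ that equals one within $g/4$ of $\mu_i$, vanishes beyond $g/2$, and has $|\phi'|\le C/g$. Put $F=\phi(\log S)$ and $U=\sum_b\min\{1,g^2/(x_b-\mu_i)^2\}$. By (A11) and Minkowski's inequality, $EU^4\le C$.

We have $(s_as_b)^{1/2}/|s_a-s_b|\le1/|x_a-x_b|$. The formula for the derivative of a matrix function and the Gaussian Poincaré inequality thus give
$$E\|F-EF\|_F^2\le4E\Big[\sigma_-^{-2}\sum_{a,b}\Big\{\frac{\phi(x_a)-\phi(x_b)}{x_a-x_b}\Big\}^2\Big]\le Cg^{-2}E(\sigma_-^{-2}U^2)\le CA^{-2},$$
where the diagonal quotients are derivatives. By (A11), also $E\|F-v_iv_i^T\|_F^2\le CA^{-2}$.

Changing the signs of columns shows that $E(v_iv_i^T)$ is diagonal. If $v_{ij}$ is the $j$th coordinate of $v_i$, it follows that $1-\sum_j(Ev_{ij}^2)^2\le CA^{-2}$. The matrix $(Ev_{ij}^2)$ is doubly stochastic. For large $A$ there is consequently a nonrandom permutation $i(j)$ with $Ev_{i(j),j}^2\ge1-CA^{-2}$.

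Suppose that $\theta$ has $u$ nonzero coordinates. As the eigenvalues are distinct, the envelope has dimension $u$. Let $\hat b$ be the least squares coefficient on the principal components $i(j)$ with $\theta_j\ne0$, and let $P$ be the corresponding hat matrix. The rule $N(\hat b^TX_0,1)$ is invariant, and its risk is at most
$$\tfrac12E[\sigma_-^{-2}\{u+\|(I-P)Z\theta\|^2\}].$$
Cross terms between different coordinates of $\theta$ vanish by sign symmetry.

For $i=i(j)$, the squared projection of $z_j$ on the $i$th left singular vector of the design is $s_iv_{ij}^2/\lambda_j\ge\sigma_-^2v_{ij}^4$. Thus $\|(I-P)z_j\|^2\le\sigma_+^2-\sigma_-^2v_{ij}^4$, and
$$R^*_{\lceil n/2\rceil}\le Cu/n+C\|\theta\|^2\{(p/n)^{1/2}+A^{-2}\}.\tag{A12}$$

For the lower bound, divide the coordinates into $u$ groups of size $G$. Let $\theta$ have one nonzero entry, equal to $an^{-1/2}$, in each group, where $a^2=(\log G)/8$. Greedy packing gives at least $(G^{1/2}/2)^u$ such vectors with pairwise squared distances at least $a^2u/n$. For small $c$, all have norm at most one.

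The law of $n$ observations under each of them has divergence $a^2u/2$ from the law with $\theta=0$. For large $G$, Fano's inequality shows that every test among them has average error probability at least $1/2$.

The squared Hellinger distance between the laws of $(X_0,Y_0)$ under $\theta$ and $\theta'$ is
$$2\{1-(1+\|\theta-\theta'\|^2/4)^{-1/2}\},$$
which is at least an absolute multiple of $\|\theta-\theta'\|^2$. Kullback–Leibler divergence dominates squared Hellinger distance. Every rule therefore has risk at least $c_1a^2u/n$ at one of these vectors, where $c_1>0$ is absolute.

Choose $G$ so large that the first term in (A12) is at most $c_1a^2u/(4n)$. Since $\|\theta\|^2=a^2u/n$, we can then choose $A$ large and $c$ small so that the second term obeys the same bound. The regret is at least $c_1a^2u/(2n)$. □
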